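# Constrained Consensus over Noisy Networks: The Optimal Dimension-Free Rate for Feasible Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study agents on a fixed graph that seek a common point of private convex subsets of the unit ball. Each agent may transmit only points of its own set, and the links add martingale difference noise with second moment at most $\sigma^2$. We prove that every such protocol can be forced to leave a disagreement of order $(\sigma^2/T)^{1/4}$ after $T$ rounds, for large $T$ and in dimension polynomial in $T$. The protocol may use arbitrary coding and randomization. The noise law may depend on the protocol and on the coins tossed so far. The algorithm of Srivastava, Nedić and Stipanović attains this rate after tuning and averaging. The exponent is also optimal for Lipschitz convex optimization with bounded multipliers. Finally, two agents can reach the rate $T^{-1/2}$ in every dimension if one of them may transmit any point of a ball of fixed radius, or if they share coins that are independent of the noise.**

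## I. Introduction

Nedić, Ozdaglar and Parrilo [2] introduced constrained consensus, in which each agent keeps its estimate in a private convex set and exchanges it with its neighbors. Srivastava, Nedić and Stipanović [1] added link noise. They proved almost sure convergence of a damped projection algorithm and, under an interior point condition, of a subgradient version with two step sizes; see also [3]. For a related method with a common constraint set and random quantization, Doan, Maguluri and Romberg [4] obtained the rate $T^{-1/4}\ln T$. This is much slower than the usual stochastic approximation rate $T^{-1/2}$, and one may suspect the algorithm.

In this paper we show that, in the model of [1], a better algorithm cannot help. What limits the rate is that *the constraint set of an agent is also its set of possible messages*. We retain this restriction, the unit ball normalization, and martingale difference noise of level $\sigma$. We allow everything else, including complete knowledge of one's own set and unlimited computation.

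Let $\sigma^2T\ge1$. For two agents, we show that the best expected disagreement that can be guaranteed in all dimensions has exact order $\min\{1,(\sigma^2/T)^{1/4}\}$. For two nodes at distance $\ell$ in a network, the exact order is $\min\{1,\ell(\sigma^2/T)^{1/4}\}$ if different links may have correlated noise. If the links are independent, the lower bound holds with $\ell$ replaced by the fourth root of the 4-resistance between the nodes. The hard instances have dimension $O(T^5\ln T)$ for a fixed graph and fixed $\sigma$. We also show, for two agents, that the lower bound fails without the restriction on messages, and that it fails if shared coins are hidden from the noise.

Earlier lower bounds concern other models. Those of [5], [7] count noiseless bits. The closest model is that of Kane, Livni, Moran and Yehudayoff [6], where two players exchange exact points of their inputs to decide whether their convex hulls meet. Round lower bounds such as [8], and the recent bound [9] for feasible queries to a noisy oracle, restrict the algorithm to linear spans or to coordinates already discovered. We know of no previous $T^{-1/4}$ lower bound for arbitrary protocols with feasible noisy messages.

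Several tools are borrowed. Our two-point noise is the device used by Arjevani et al. [10]. Lemma 2 follows the idea of online concentration of measure [11]. The upper bounds use the stochastic approximation analysis of [12] and Gaussian smoothing as in [13].

Section II proves the matching bounds for consensus, and Section III carries them over to optimization. Section IV gives the two faster protocols, and Section V lists open cases.

**Notation.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and $P_X$ for the projection on $X$. The graph $G=(V,E)$ is undirected and connected, with $m\ge2$ nodes and maximum degree $\Delta$. The neighbors of $i$ form the set $\mathcal N_i$. For $\mathbf x=(x_1,\dots,x_m)$ we put $Q(\mathbf x)=\sum_{\{i,j\}\in E}\|x_i-x_j\|^2$. A random vector is *standard* if its law is $N(0,I_n/n)$. A *block* is a finite tuple of vectors, with the Euclidean norm, and $\mu$ is the law of a block of independent standard vectors.

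## II. Constrained Consensus

Agent $i$ knows a set $X_i$. At each time $k=0,\dots,T$, all agents see fresh random coins $R_k$ with values in a Euclidean space. Private coins and deterministic protocols are special cases.

In round $k<T$, agent $j$ sends each neighbor $i$ a vector $x_{ij}(k)\in X_j$, and $i$ receives $x_{ij}(k)+\xi_{ij}(k+1)$. At time $T$, agent $i$ outputs $x_i\in X_i$. Its messages and output are arbitrary Borel functions of $X_i$, the coins seen so far, and the vectors received earlier. These functions may depend on $G,n,T,\sigma$. We call such a scheme a *feasible protocol*.

### A. Model Assumptions

*Assumption 1:* The sets $X_i\subseteq\mathbb B$ are compact and convex and have a common point.

As in [1], all processes are adapted to a filtration $\mathcal F_k$, and we write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. In particular, $\mathcal F_k$ contains $R_0,\dots,R_k$. The coins $R_{k+1}$ are independent of $\mathcal F_k$ and the round $k$ noise, taken together.

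*Assumption 2:*
1) $\mathbb E_k[\xi_{ij}(k+1)]=0$ and $\mathbb E_k\|\xi_{ij}(k+1)\|^2\le\sigma^2$, where $\sigma>0$.
2) Given $\mathcal F_k$, the noise vectors of round $k$ on different directed links are independent.

Independence across links is assumed in [1] but is not used in its proofs. We therefore treat the problem both with and without Assumption 2.2.

### B. Preliminary Results

We use three known facts. The first is Maurey's lemma [14], and the second is Gaussian concentration [15]. The third follows by polarization from the bound $\mathbb P(|\chi_n^2/n-1|>\rho)\le2e^{-n\rho^2/8}$ [16].

*Lemma 1:* Let $0<\rho<1$.
1) Every convex combination of points of $\mathbb B$ is within $q^{-1/2}$ of a mean of $q$ of these points, with repetitions allowed.
2) If $A$ is a closed set of blocks with $\mu(A)\ge1/2$, then $\mu\{Y:\operatorname{dist}(Y,A)\ge\rho\}\le e^{-n\rho^2/2}$.
3) Let $g,g'$ be standard vectors that are scalar linear combinations of one family of independent standard vectors. Then $\mathbb P(|\langle g,g'\rangle-\mathbb E\langle g,g'\rangle|>\rho)\le4e^{-n\rho^2/8}$.

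The next lemma lets the noise erase information coded into the directions of the messages, without knowledge of future coins.

*Lemma 2:* Let $W$ be a Euclidean random variable independent of $R=(R_0,\dots,R_T)$. Let $\mathcal B$ be a Borel event in the variables $(W,R,Z(0),\dots,Z(T-1))$. Suppose that $\mathcal B$ has probability at most $\varepsilon$ when the blocks $Z(k)$ are independent with law $\mu$ and independent of $(W,R)$.

Then there is a Borel rule that computes $Z(k)$ from $W$, $R_0,\dots,R_k$ and input blocks $Y(0),\dots,Y(k)$, with the following properties.
1) If each $R_{k+1}$ is independent of $(W,R_0,\dots,R_k,Y(0),\dots,Y(k))$, then $\mathbb P(\mathcal B)\le2^T\varepsilon$.
2) If the $Y(k)$ are independent with law $\mu$ and independent of $(W,R)$, then $\mathbb P(\max_k\|Z(k)-Y(k)\|\ge\rho)\le Te^{-n\rho^2/2}$.

*Proof:* Put $H_k=(W,R_0,Z(0),\dots,Z(k-1),R_k)$. Let $\psi_k(H_k)$ be the probability of $\mathcal B$ when $H_k$ is fixed and all later blocks and coins are drawn independently. Thus $\mathbb E\psi_0\le\varepsilon$, and $\psi_T$ is the indicator of $\mathcal B$. By Markov's inequality, the set
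$$S_k=\{Z:\ \mathbb E_{R_{k+1}}\psi_{k+1}(H_k,Z,R_{k+1})\le2\psi_k(H_k)\}$$
has $\mu(S_k)\ge1/2$.

Let $S_k'=\{Z\in S_k:\|Z-Y(k)\|<\rho\}$. Choose $Z(k)$ in $S_k'$ if $\mu(S_k')>0$, and in $S_k$ otherwise. The choice can be made Borel, since a Borel set whose sections all have positive measure admits a Borel selector [17, Cor. 18.7].

In case 1, $Z(k)\in S_k$ gives $\mathbb E\psi_{k+1}\le2\mathbb E\psi_k$, which proves the claim.

In case 2, $Y(k)$ is independent of $H_k$. The support $A$ of $\mu$ restricted to $S_k$ is closed and has measure at least $1/2$. Moreover, $\mu(S_k')>0$ whenever $\operatorname{dist}(Y(k),A)<\rho$. Lemma 1.2 and a union bound over $k$ finish the proof. ■

### C. Hiding a common vertex

We build polytopes that share one vertex, hidden among many decoys. The centers of neighboring polytopes differ by a vector of length of order $\tau$. This vector betrays the shared vertex only through a component of order $\tau^2$, which a small perturbation removes.

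*Lemma 3:* Let $0<\kappa\le1$ and $\varphi:V\to[0,1]$, and let
$$n\ge n_0(\kappa):=Cm^2T^2\kappa^{-6}\ln(2mT/\kappa),$$
where $C$ is an absolute constant. For every feasible protocol there are

- sets satisfying Assumption 1 whose intersection contains a ball of radius $\kappa/4$, and
- vectors $b_{ij}(k)$ that are Borel functions of $R_0,\dots,R_k$,

such that the following holds with probability at least $9/10$. On every link and in every round,
$$\|b_{ij}(k)\|\le\tfrac14(\varphi_i-\varphi_j)^2+\kappa,\tag{1}$$
and the execution with $\xi_{ij}(k+1)=b_{ij}(k)$ has outputs satisfying
$$\operatorname{dist}(x_i,X_j)\ge\tfrac14|\varphi_i-\varphi_j|-\kappa\qquad\text{for all }i,j.\tag{2}$$

*Proof:* Set
$$\rho=\kappa/16,\qquad q=\lceil16/\kappa^2\rceil,\qquad N=m(T+1)q,\qquad d=30m\,2^TN^{N+1}.$$
All random variables used to construct the instance are independent of the coins.

*Step 1: the sets.* Draw independent standard vectors $z,\nu_1,\nu_2$ and independent uniform indices $l_i^*\in\{1,\dots,d\}$. Define
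$$\omega_i=\cos\varphi_i\,\nu_1+\sin\varphi_i\,\nu_2,\qquad h_i=-\sin\varphi_i\,\nu_1+\cos\varphi_i\,\nu_2,$$
$$a_i=\frac{z+\omega_i}{\sqrt2},\qquad u_{i,l_i^*}=\frac{z-\omega_i}{\sqrt2}.$$
For $l\ne l_i^*$, let $u_{il}$ be further independent standard vectors.

Given the hidden indices, the entries of $W_i=(a_i,h_i,u_{i1},\dots,u_{id})$ are independent standard vectors. Hence **$W_i$ is independent of $l_i^*$**. We also have
$$a_j-a_i=\frac{(\cos\tau-1)\,\omega_i+\sin\tau\,h_i}{\sqrt2},\qquad\tau=\varphi_j-\varphi_i.\tag{3}$$

Let $p_{il}$ be the projection of $(a_i+u_{il})/2$ on $\frac34\mathbb B$, and put
$$X_i=\operatorname{conv}\{p_{i1},\dots,p_{id}\}+\tfrac\kappa4\mathbb B.$$
The point $p_{i,l_i^*}$ is the projection of $z/\sqrt2$, so it is the same for all $i$. Thus the sets lie in $\mathbb B$ and share a ball of radius $\kappa/4$.

By Lemma 1.1, each $x\in X_i$ is within $\kappa/2$ of $q^{-1}\sum_{c=1}^qp_{i,l_c}$ for some indices $(l_1,\dots,l_q)$. We call the lexicographically first such tuple the *list* of $x$.

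*Step 2: an isolated agent.* The *slots* of agent $i$ are the triples $(j,k,c)$ with $j\in\mathcal N_i$, $0\le k<T$ and $1\le c\le q$. For each sender $j$, we order them lexicographically by $(k,c)$. There are at most $N$ slots.

A *script* $\pi$ maps each slot to a slot with the same sender and the same or an earlier round. There are at most $N^N$ scripts. Let $Z_i(k)$ be a block with one vector $Z_i[e]$ for each slot $e$ of round $k$.

Given a script and these blocks, run agent $i$ alone. In round $k$, deliver to it from neighbor $j$ the vector
$$y_{ij}(k)=\frac{a_i}2+\frac{\sin(\varphi_j-\varphi_i)}{2\sqrt2}\,h_i+\frac1{2q}\sum_{c=1}^qZ_i[\pi(j,k,c)].\tag{4}$$
Let $\mathcal B_i$ be the event that, for *some* script, $l_i^*$ appears in the list of one of the agent's messages or of its output.

Suppose that the blocks are independent with law $\mu$ and independent of all else. For a fixed script, the lists contain at most $N$ indices and are functions of $(W_i,R,Z_i)$, which is independent of $l_i^*$. Hence $\mathbb P(\mathcal B_i)\le N^{N+1}/d$. Fix the rule that Lemma 2 provides for $\mathcal B_i$, with $W=(W_i,l_i^*)$.

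*Step 3: the joint execution.* Attach an independent standard *dummy* vector to every slot of every agent. Now run all agents together.

In round $k$, write the list of $x_{ij}(k)$ into the slots $(j,k,1),\dots,(j,k,q)$ of agent $i$. Call a slot *new* if its index appears in no earlier slot of $i$ with the same sender. If a slot $e$ with sender $j$ is new and holds an index $l\ne l_j^*$, set $Y_i[e]=u_{jl}$. Otherwise let $Y_i[e]$ be the dummy vector of that slot.

Compute $Z_i(k)$ from the blocks $Y_i(0),\dots,Y_i(k)$ by the rule of Step 2. Let $\pi$ map each slot to the new slot with the same sender and index. Deliver (4), and define
$$b_{ij}(k)=y_{ij}(k)-x_{ij}(k).$$
Round $k$ of this construction uses no coins beyond $R_k$.

*Step 4: three likely events.* First, Lemma 2.1 shows that some $\mathcal B_i$ occurs with probability at most $m2^TN^{N+1}/d=1/30$. Each agent behaves as in Step 2 under its realized script. So, outside this event, no list of any agent contains that agent's hidden index.

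Second, fix $i$ and a deterministic assignment of indices to its slots. There are at most $d^N$ assignments. Form the blocks $Y_i(k)$ from this assignment as in Step 3. Given the hidden indices, their entries are distinct members of the independent family consisting of the dummies and the vectors $u_{jl}$ with $j\ne i$, $l\ne l_j^*$. These blocks therefore satisfy the hypothesis of Lemma 2.2. The actual blocks arise from one of the assignments. A union bound gives
$$\|Z_i(k)-Y_i(k)\|<\rho\qquad\text{for all }i,k,\tag{5}$$
except with probability $md^NTe^{-n\rho^2/2}$.

Third, apply Lemma 1.3 conditionally on the hidden indices. All inner products among the vectors $a_i,h_i,\omega_i,u_{il}$, over all $i$ and $l$, are within $\rho$ of their conditional means, except with probability $4m^2(d+3)^2e^{-n\rho^2/8}$.

Since $\ln d=O(N\ln N)$, the last two failure probabilities are at most $1/30$ each when $n\ge n_0(\kappa)$ and $C$ is large enough. From now on, assume that none of the three failures occurs.

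*Step 5: proof of (1).* We have $\|(a_i+u_{il})/2\|^2\le\frac12+\rho\le\frac9{16}$, so $p_{il}=(a_i+u_{il})/2$ for all $i,l$.

Let $(l_1,\dots,l_q)$ be the list of $x_{ij}(k)$. This message is within $\kappa/2$ of
$$\frac{a_j}2+\frac1{2q}\sum_{c=1}^qu_{j,l_c}.$$
No list of agent $j$ contains $l_j^*$. Hence (5) gives $\|Z_i[\pi(j,k,c)]-u_{j,l_c}\|<\rho$ for every $c$. Using (3), (4) and $\|\omega_i\|\le\sqrt2$, we obtain
$$\|b_{ij}(k)\|\le\frac\kappa2+\frac\rho2+\frac{1-\cos\tau}{2\sqrt2}\,\|\omega_i\|\le\kappa+\frac{\tau^2}4.$$

*Step 6: proof of (2).* Let $i\ne j$ and $\tau=\varphi_i-\varphi_j$. The vector $h_j$ is independent of $a_j$ and of all $u_{jl}$, so
$$|\langle h_j,p_{jl}\rangle|\le\rho\qquad\text{for every }l.$$
Also $\mathbb E\langle h_j,a_i\rangle=\sin\tau/\sqrt2$, and $h_j$ is independent of $u_{il}$ for $l\ne l_i^*$. Hence
$$\Big|\langle h_j,p_{il}\rangle-\frac{\sin\tau}{2\sqrt2}\Big|\le\rho\qquad\text{for }l\ne l_i^*.$$
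The list of $x_i$ avoids $l_i^*$. Therefore, for every $x\in X_j$,
$$\|x_i-x\|\ge\frac{|\langle h_j,x_i-x\rangle|}{\|h_j\|}\ge\frac{|\sin\tau|/(2\sqrt2)-2\rho}{\|h_j\|}-\frac{3\kappa}4\ge\frac{|\tau|}4-\kappa.$$
The last step uses $0.96\le\|h_j\|\le1.04$ and $|\sin\tau|\ge0.84|\tau|$ for $|\tau|\le1$.

Thus (1) and (2) hold with probability at least $9/10$ over the construction and the coins. By Fubini's theorem, we can fix all construction variables so that the probability over the coins is still at least $9/10$. ■

### D. The optimal rate

Fix distinct nodes $s,t$ at graph distance $\ell$. Put
$$\theta=\Big(\frac{\sigma^2}T\Big)^{1/4},\qquad r=\max\Big\{\varphi_t-\varphi_s:\ \sum_{\{i,j\}\in E}(\varphi_i-\varphi_j)^4\le1\Big\}.$$
The number $r^4$ is the 4-resistance between $s$ and $t$ in the sense of [18]. The distance function from $s$ and Hölder's inequality give $\ell|E|^{-1/4}\le r\le\ell^{3/4}$. On a tree, $r=\ell^{3/4}$.

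*Theorem 1:* Let $\kappa=\min\{1,\theta^2\}/(20m)$ and $n\ge n_0(\kappa)$. For every feasible protocol, and in each of the two cases below, there are sets satisfying Assumption 1 and a noise process such that
$$\mathbb P\big(\operatorname{dist}(x_t,X_s)\ge\epsilon/5\big)\ge2/5.$$
1) $\epsilon=\min\{1,r\theta\}$, and the noise satisfies all of Assumption 2. If the protocol is deterministic, the noise vectors are independent across links and rounds, and each takes at most two values.
2) $\epsilon=\min\{1,\ell\theta\}$, and the noise satisfies Assumption 2.1.

In both cases the intersection of the sets contains a ball of radius $\kappa/4$.

*Proof:* In case 1, take a maximizer in the definition of $r$ that vanishes at $s$. Multiply it by $\theta$ and truncate it to $[0,\epsilon]$. The resulting function satisfies
$$\varphi_s=0,\qquad\varphi_t=\epsilon,\qquad\sum_{\{i,j\}\in E}(\varphi_i-\varphi_j)^4\le\theta^4.$$
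Apply Lemma 3, and let $\beta_{ij}$ denote the right side of (1). Replace $b_{ij}(k)$ by zero whenever its norm exceeds $\beta_{ij}$. This changes nothing on the event of Lemma 3.

Let $B_{ij}(k)$ be independent Bernoulli variables, independent of the coins, with parameters $\eta_{ij}=\beta_{ij}^2/(\sigma^2+\beta_{ij}^2)$. Define
$$\xi_{ij}(k+1)=\Big(1-\frac{B_{ij}(k)}{\eta_{ij}}\Big)b_{ij}(k).$$
Let $\mathcal F_k$ be generated by $R_0,\dots,R_k$ and the Bernoulli variables of earlier rounds. The conditional mean of the noise is zero. Its conditional second moment is $\|b_{ij}(k)\|^2\sigma^2/\beta_{ij}^2\le\sigma^2$. The links are conditionally independent, so Assumption 2 holds. For a deterministic protocol the $b_{ij}(k)$ are constants, which gives the stated independence.

The probability that some $B_{ij}(k)$ equals one is at most
$$\frac{2T}{\sigma^2}\sum_{\{i,j\}\in E}\beta_{ij}^2\le\frac2{\theta^4}\Big(\frac{\theta^4}8+2|E|\kappa^2\Big)\le\frac12.$$
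So, with probability at least $\frac12\cdot\frac9{10}$, the noise equals $b$ throughout and (2) holds. Since $r\ge1/m$, we have $\kappa\le\epsilon/20$. Hence $\operatorname{dist}(x_t,X_s)\ge\epsilon/4-\kappa\ge\epsilon/5$.

In case 2, take $\varphi_i=\min\{\epsilon,\theta\operatorname{dist}_G(s,i)\}$. Use the common bound $\beta=\theta^2/4+\kappa$ and a single Bernoulli variable per round for all links. The probability that one of these variables equals one is at most $T\beta^2/\sigma^2\le1/2$. The rest of the proof is unchanged. ■

We now consider the algorithm of [1] with unit weights, started at $x_i(0)=P_{X_i}[0]$:
$$x_i(k+1)=P_{X_i}\Big[x_i(k)-\alpha\sum_{j\in\mathcal N_i}\big(x_i(k)-x_j(k)-\xi_{ij}(k+1)\big)\Big].\tag{6}$$
Agent $i$ outputs $\bar x_i=T^{-1}\sum_{k<T}x_i(k)$. This is a feasible protocol. The summability conditions of [1] permit a constant step size for the first $T$ rounds.

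*Theorem 2:* Let Assumptions 1 and 2.1 hold, let $\sigma^2T\ge1$, and set $\alpha=1/(4\Delta\sigma\sqrt T)$. In every dimension,
$$\mathbb E\,Q(\bar{\mathbf x})\le3m\Delta\theta^2.$$
If the algorithm is run on a shortest path from $s$ to $t$, then $\mathbb E\|\bar x_s-\bar x_t\|\le4\ell\theta$.

*Proof:* Let $\mathbf z$ consist of $m$ copies of a common point, and let $\mathbf L$ be the graph Laplacian acting on $(\mathbb R^n)^m$. We have $\mathbf L\mathbf z=0$ and $\|\mathbf L\mathbf x\|^2\le2\Delta Q(\mathbf x)$. Since projections are nonexpansive,
$$\mathbb E_k\|\mathbf x(k+1)-\mathbf z\|^2\le\|\mathbf x(k)-\mathbf z\|^2-(2\alpha-2\Delta\alpha^2)Q(\mathbf x(k))+m\alpha^2\Delta^2\sigma^2.$$
Sum over $k$, and use $\|\mathbf x(0)-\mathbf z\|^2\le m$, $\alpha\le1/(4\Delta)$ and the convexity of $Q$. This gives $\frac32\alpha T\,\mathbb EQ(\bar{\mathbf x})\le\frac{17}{16}m$, which implies the first claim.

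On the path, $m\le2\ell$, $\Delta\le2$ and $\|\bar x_s-\bar x_t\|^2\le\ell Q(\bar{\mathbf x})$. The second claim follows. ■

*Corollary 1:* Let $\sigma^2T\ge1$. Let $\mathcal E$ be the supremum over $n$ of the minimax value of $\mathbb E\|x_s-x_t\|$ over feasible protocols. Under Assumptions 1 and 2.1,
$$\tfrac2{25}\min\{1,\ell\theta\}\le\mathcal E\le4\min\{1,\ell\theta\}.$$
If Assumption 2.2 is also imposed, the same bounds hold with $r$ in place of $\ell$ on the left. For two agents, $r=\ell=1$.

*Proof:* Combine Theorems 1 and 2 with $\operatorname{dist}(x_t,X_s)\le\|x_s-x_t\|\le2$. ■

## III. Distributed Optimization

Agent $i$ now also holds a function $f_i$. The goal is to minimize $f=\sum_if_i$ over $\bigcap_iX_i$. Let $f^*$ be the optimal value, and put $F(\mathbf x)=\sum_if_i(x_i)$.

### A. Assumptions

*Assumption 3:*
1) Each $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.
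2) Agent $i$ can obtain a vector $\tilde d_i(k+1)$ whose conditional mean is a subgradient of $f_i$ at $x_i(k)$, with $\mathbb E_k\|\tilde d_i(k+1)\|^2\le M^2$. Here $M\ge1$.
3) $F(\mathbf x)+\Lambda\sqrt{Q(\mathbf x)}\ge f^*$ for all $\mathbf x\in\prod_iX_i$.

The last condition holds if the consensus constraints have a Lagrange multiplier of norm at most $\Lambda$. By Lemma 4 of [1], it also holds for some $\Lambda$ under the interior point condition of that paper.

### B. The optimal rate

We add the term $-\gamma\tilde d_i(k+1)$ inside the projection in (6). This is the two step size algorithm of [1], except that the subgradient is evaluated before mixing.

*Theorem 3:* Let Assumptions 1, 2.1 and 3 hold, and let $\sigma^2T\ge1$.
1) With $\alpha$ as in Theorem 2 and $\gamma=T^{-3/4}$, both $\mathbb E\|\bar x_i-\bar x_j\|$ and $\mathbb Ef(\bar x_i)-f^*$ are at most $C'T^{-1/4}$ for all $i,j$. The constant $C'$ depends only on $G,\sigma,M,\Lambda$.
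2) Let $n$ be as in Theorem 1, and consider any feasible protocol in which agent $i$ may know $f_i$ completely. There is an instance with $\Lambda=0$, exact subgradients, and noise satisfying Assumption 2, for which, with probability at least $2/5$, both $\|x_s-x_t\|$ and $f(x_t)-f^*$ are at least $\frac15\min\{1,r\theta\}$.

*Proof:* Repeat the proof of Theorem 2 with $\mathbf z$ optimal. Use the subgradient inequality, and split the squared step by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. With $S^2=\mathbb EQ(\bar{\mathbf x})$, we get
$$\alpha S^2+2\gamma\big(\mathbb EF(\bar{\mathbf x})-f^*\big)\le\frac mT+2m\alpha^2\Delta^2\sigma^2+2m\gamma^2M^2\le\frac{C_1}T,$$
where $C_1=2m(1+M^2)$. Thus $\mathbb EF(\bar{\mathbf x})-f^*\le\frac12C_1T^{-1/4}$.

Assumption 3.3 gives $\mathbb EF(\bar{\mathbf x})-f^*\ge-\Lambda S$. Hence
$$S\le2\gamma\Lambda/\alpha+\sqrt{C_1/(\alpha T)}=O(T^{-1/4}).$$
Part 1 follows from $\|\bar x_i-\bar x_j\|^2\le mQ(\bar{\mathbf x})$ and $f(\bar x_i)\le F(\bar{\mathbf x})+\sum_j\|\bar x_i-\bar x_j\|$.

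For part 2, take $f_i=\operatorname{dist}(\cdot,X_i)$. Then $f^*=0$, and Assumption 3 holds with $\Lambda=0$. Since $X_i$ determines $f_i$, Theorem 1 applies. Finally, $f(x_t)\ge\operatorname{dist}(x_t,X_s)$. ■

## IV. Faster Protocols

We now show that two hypotheses of Theorem 1 are essential. Throughout this section there are two agents, $z\in X_1\cap X_2$, and $\beta=1+\sigma$.

### A. Preliminary Results

In iteration $k<K$, agent 2 transmits a point $x_2(k)\in X_2$ determined by the past, and agent 1 receives $\hat x_2(k)$. Starting from $x_1(0)=P_{X_1}[0]$ and $y(0)=0$, with $\eta=1/(\beta\sqrt K)$, agent 1 computes
$$x_1(k+1)=P_{X_1}[x_1(k)-\eta y(k)],\qquad y(k+1)=P_{\mathbb B}\big[y(k)+\eta(x_1(k)-\hat x_2(k))\big].$$
Bars denote averages over these $K$ iterations.

*Lemma 4:* Under Assumptions 1 and 2.1,
$$K\,\mathbb E\|\bar x_1-\bar x_2\|\le5\beta\sqrt K+\mathcal R,\qquad\mathcal R:=\sum_{k<K}\mathbb E\langle y(k),z-x_2(k)\rangle.$$

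*Proof:* Put $g(k)=x_1(k)-\hat x_2(k)$. Expanding the squared distances to $z$ and to an arbitrary $y\in\mathbb B$ gives
$$\sum_k\langle y(k),x_1(k)-z\rangle\le\frac1{2\eta}+\frac{\eta K}2,\qquad\sum_k\langle y-y(k),g(k)\rangle\le\frac1{2\eta}+\frac\eta2\sum_k\|g(k)\|^2.$$
Maximize over $y$, add the two inequalities, and take expectations. This yields
$$\mathbb E\Big\|\sum_kg(k)\Big\|\le\frac1\eta+\frac{\eta K(5+\sigma^2)}2+\mathcal R.$$
The accumulated noise has expected norm at most $\sigma\sqrt K$, and the claim follows. ■

### B. Convergence at rate $T^{-1/2}$

*Theorem 4:* Let Assumptions 1 and 2.1 hold for two agents. The following hold in every dimension.
1) Suppose that agent 1 may transmit any point of some ball of known radius $\delta\le1$. This includes the case in which $X_1$ contains such a ball. Then a deterministic protocol with $2K$ rounds achieves $\mathbb E\|x_1-x_2\|\le6(1+\sigma/\delta)/\sqrt K$.
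2) Suppose that the noise sequence is independent of the shared coins. Then a feasible protocol with $5K+2$ rounds achieves $\mathbb E\|x_1-x_2\|\le19(1+\sigma)/\sqrt K$.

*Proof of part 1:* Let $o$ be the center of the ball. Agent 1 sends $o+\delta y(k)$ and then $o-\delta y(k)$. Agent 2 divides the difference of the received vectors by $2\delta$. The result $\hat y(k)$ is an unbiased estimate of $y(k)$ with second moment at most $(1+\sigma/\delta)^2$.

Agent 2 starts at $P_{X_2}[0]$ and runs projected ascent along $\hat y(k)$ with step $1/((1+\sigma/\delta)\sqrt K)$. The expansion used in Lemma 4 gives $\mathcal R\le(1+\sigma/\delta)\sqrt K$. Now apply that lemma.

*Proof of part 2:* Let $w_i=\mathbb E\max_{x\in X_i}\langle g,x\rangle$ for $g\sim N(0,I_n)$, and let $D=\operatorname{diam}X_2$. Comparison with a segment gives $D\le\sqrt{2\pi}\,w_2$. Suppose first that $w_1\ge w_2$. We may assume $D>0$, since otherwise $\mathcal R=0$.

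*Encoding.* To convey $y=y(k)$, the agents draw a fresh shared $n\times(n+1)$ matrix $\Gamma$ with independent $N(0,1)$ entries. Agent 1 forms
$$\tilde y=\big(y,\sqrt{1-\|y\|^2}\big),\qquad g=\Gamma\tilde y,$$
and sends the least norm maximizer of $\langle g,\cdot\rangle$ over $X_1$. Agent 2 receives a vector $v$. It lets $\hat y(k)$ be the first $n$ coordinates of $\Gamma^{\mathsf T}v$.

Condition on the past. The matrix $\Gamma(I-\tilde y\tilde y^{\mathsf T})$ is independent of $g$ and the noise. Therefore
$$\hat y(k)=Ay+\|v\|\zeta,\qquad A=\langle g,v\rangle,$$
where $\zeta\sim N(0,I_n-yy^{\mathsf T})$ is independent of $(g,v)$. We have $\mathbb EA=w_1$ and $\mathbb E\|v\|^2\le\beta^2$. The Gaussian Poincaré inequality [15] bounds the variance of a 1-Lipschitz function of $g$ by one. Hence $\operatorname{Var}A\le1+\sigma^2\le\beta^2$.

*Calibration.* In one preliminary round, the agents use $y=0$. Then $g$ is known to both, and agent 2 observes the corresponding value $A_0$. It sets $\hat w=\beta+|A_0|$. Since $\mathbb E|A_0-w_1|\le\beta$ and $w_1+\beta\le\hat w+|A_0-w_1|$,
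$$\mathbb E\hat w\le w_1+2\beta,\qquad\mathbb E\big[(w_1+\beta)/\hat w\big]\le2.\tag{7}$$

*Decoding.* Fix $x^\circ\in X_2$, and put $\lambda=D/(\hat w\sqrt K)$ and $a=\beta\sqrt K$. Define
$$\Phi(S)=\max_{x\in X_2}\Big\{\langle S,x\rangle-\frac{\|x-x^\circ\|^2}{2\lambda}\Big\},\qquad\Phi_a(S)=\mathbb E_{g'}\Phi(S+ag'),$$
where $g'\sim N(0,I_n)$. The function $\Phi$ is convex, with gradient $P_{X_2}[x^\circ+\lambda S]$. So $\nabla\Phi_a$ takes values in $X_2$ and is $\lambda$-Lipschitz. Also $\Phi\le\Phi_a$, and
$$\Phi_{a'}\le\Phi_a+(a'-a)w_2\qquad\text{for }a'\ge a\ge0.$$
Agent 2 uses $x_2(k)=\nabla\Phi_a(S(k))$, where $S(k)=\sum_{j<k}\hat y(j)$.

By Jensen's inequality, replacing $\zeta$ by an $N(0,I_n)$ vector can only increase the expectation of $\Phi_a(S(k+1))$. Averaging over that vector replaces $a$ by $\sqrt{a^2+\|v\|^2}\le a+\|v\|^2/(2a)$. Thus, conditionally on the past,
$$\mathbb E\,\Phi_a(S(k+1))\le\Phi_a(S(k))+w_1\langle x_2(k),y(k)\rangle+\frac\lambda2(w_1+\beta)^2+\frac{w_2\beta^2}{2a}.$$
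Sum over $k$, and use $\Phi_a(0)\le aw_2$ and $\Phi_a(S)\ge\langle S,z\rangle-D^2/(2\lambda)$. Together with (7), this gives
$$w_1\mathcal R\le\tfrac32\beta w_2\sqrt K+\mathbb E\Big[\frac{D^2}{2\lambda}+\frac{\lambda K}2(w_1+\beta)^2\Big]\le\tfrac32\beta w_2\sqrt K+2D(w_1+\beta)\sqrt K.$$
Since $D\le\min\{2,\sqrt{2\pi}\,w_1\}$, we obtain $\mathcal R\le11\beta\sqrt K$. By Lemma 4, the expected disagreement is at most $16\beta/\sqrt K$.

*Selection.* The agents do not know which $w_i$ is larger. They run the procedure twice with their roles exchanged, which takes $2K+2$ rounds and produces two pairs of points. Agent 2 then sends each of its two points $K$ times. Agent 1 averages these messages, selects the pair with the smaller estimated distance, and outputs its own point of that pair. It sends this point $K$ times, and agent 2 outputs the projection of the received average on $X_2$.

Each of the three averages has expected error at most $\sigma/\sqrt K$. The final expected disagreement is therefore at most $(16\beta+3\sigma)/\sqrt K\le19\beta/\sqrt K$. ■

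## V. Conclusion

With feasible messages and the noise model of [1], the best dimension-free rate for constrained consensus is $T^{-1/4}$, and the algorithm of [1] attains it. For two agents, an interior ball of radius of order $\sigma/\sqrt T$ does not improve this rate, whereas a ball of fixed radius permits $T^{-1/2}$. Under noise that is independent of the coins, shared randomness also improves the rate from $T^{-1/4}$ to $T^{-1/2}$.

Our lower bound does not address a fixed dimension, intermediate interior radii, or private coins that are independent of the noise. For independent links, the dependence on the graph also remains open. On a path of length $\ell$, the factor multiplying $(\sigma^2/T)^{1/4}$ has order between $\ell^{3/4}$ and $\ell$.

## References

[1] K. Srivastava, A. Nedić, and D. M. Stipanović, *Distributed constrained optimization over noisy networks*, IEEE Conference on Decision and Control, 2010.

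[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, *Constrained consensus and optimization in multi-agent networks*, IEEE Trans. Autom. Control **55** (2010), 922–938.

[3] K. Srivastava and A. Nedić, *Distributed asynchronous constrained stochastic optimization*, IEEE J. Sel. Topics Signal Process. **5** (2011), 772–790.

[4] T. T. Doan, S. T. Maguluri, and J. Romberg, *Distributed stochastic approximation for solving network optimization problems under random quantization*, arXiv:1810.11568.

[5] J. N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity **3** (1987), 231–243.

[6] D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff, *On communication complexity of classification problems*, arXiv:1711.05893.

[7] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, *Convex set disjointness, distributed learning of halfspaces, and LP feasibility*, arXiv:1909.03547.

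[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for non-smooth distributed optimization in networks*, NeurIPS, 2018.

[9] D. Dvinskikh, K. Novoselov, and A. Gasnikov, *Federated affine variational inequalities: Exact averaging and complexity limits*, arXiv:2611.02598.

[10] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program. **199** (2023), 165–214.

[11] O. Etesami, S. Mahloujifar, and M. Mahmoody, *Computational concentration of measure: Optimal bounds, reductions, and more*, arXiv:1907.05401.

[12] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. **19** (2009), 1574–1609.

[13] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, *Online linear optimization via smoothing*, COLT, 2014.

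[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[15] M. Ledoux, *The concentration of measure phenomenon*, American Mathematical Society, 2001.

[16] M. J. Wainwright, *High-dimensional statistics*, Cambridge University Press, 2019.

[17] A. S. Kechris, *Classical descriptive set theory*, Springer, 1995.

[18] M. Herbster and G. Lever, *Predicting the labelling of a graph via minimum p-seminorm interpolation*, COLT, 2009.
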